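\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Batch per Trust Region: Dimension-Free Gradient Recycling\\ in Diagonal Gaussian Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far evaluations of a model can be recycled in variational inference. For diagonal Gaussian families, we give a polynomial-time multilevel estimator that uses $2n$ stochastic gradients of the log-likelihood, all drawn in one round. It recovers the gradient of the free energy \emph{simultaneously at every parameter} of a trust region of Fisher radius of order $1/\log n$, with error $G\,\mathrm{polylog}(n)/\sqrt n$. Here $G$ bounds a moment of logarithmic order of the scaled gradient, for example through a Lipschitz constant. The dimension does not otherwise enter, and neither convexity nor second derivatives are assumed. The previous uniform bound needed a batch proportional to the dimension. For Lipschitz log-likelihoods in at least logarithmic dimension, our rate is optimal up to logarithms even for a single parameter. Consequently, any optimizer can take any number of steps inside the region without calling the model again. The same batch also suffices to minimize the free energy globally on the region, if computation is not restricted. For arbitrary variational families with bounded density ratios and a bounded log-likelihood, a second multilevel estimator answers $T$ adaptively chosen scalar queries to accuracy $\eps$ with $\eps^{-2-o(1)}\log (2T)$ model evaluations.
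\end{abstract}

\section{Introduction}

Variational inference (VI) replaces a posterior distribution by the closest member of a tractable family. Outside conjugate models, the gradient of its objective is estimated by Monte Carlo \citep{Ranganath14,Kingma14,Rezende14}. Each sample costs one evaluation of the model, and it is usually discarded after one optimization step.

\citet{Fujisawa21} proposed to recycle this work. They sought an estimator that needs fewer samples as the optimization proceeds and requires no hand-made control variate. They also wanted it to tolerate high dimension and lack of smoothness, which can defeat quasi-Monte Carlo methods \citep{Buchholz18}. Their estimator treats the iterations as the levels of a multilevel Monte Carlo (MLMC) sum. However, it calls the model at every step, and its mean squared error never falls below that of the first batch (Section~\ref{sec:recycling}). This leaves their underlying question open: how many model evaluations does it take to supply an optimizer with accurate gradients?

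An evaluation of the model at a latent point does not depend on the variational parameter, so it can be reused at nearby parameters through importance weights. For a $G$-Lipschitz log-likelihood, about $G^2/\eps^2$ samples give accuracy $\eps$ at any nearby parameter fixed in advance. An optimizer, however, chooses its parameters after seeing the estimates, and in high dimension it can overfit the batch. A guarantee that is uniform over a neighborhood rules this out. To our knowledge, the best such guarantee needs about $dG^2/\eps^2$ samples in dimension $d$ \citep{Bubeck19}.

We show that the factor $d$ can be removed. Up to logarithms, the gradients on an entire trust region cost as much as the gradient at one point. We keep the idea of telescoping along a sequence of parameters, but the sequence is no longer the path of the optimizer. It consists of the projections of the current parameter onto nested subspaces learned from stored gradients. Our contributions are the following.

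\begin{itemize}
\item For diagonal Gaussian families, we construct a polynomial-time estimator whose error is $G\,\mathrm{polylog}(n)/\sqrt n$, uniformly over a trust region of Fisher radius of order $1/\log n$ (Theorem~\ref{thm:uniform}). The only quantitative assumption is a moment bound $G$ on the scaled stochastic gradient. The means may range over a ball of any fixed radius at the price of a factor $n^{o(1)}$.
\item For bounded stochastic gradients, we deduce that any optimizer needs only one batch per trust region that it opens. Approximate local \emph{minimizers} of a non-convex free energy can be found with a number of model calls that does not depend on the dimension, although we do not bound the running time of that search (Corollaries~\ref{cor:any} and~\ref{cor:min}).
\item For Lipschitz log-likelihoods, we prove that every algorithm needs about $G^2/\eps^2$ calls per well-separated parameter, given logarithmically many spare dimensions (Theorem~\ref{thm:lower}).
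\item For arbitrary families with bounded density ratios and a bounded log-likelihood, we answer $T$ adaptive scalar queries with $\eps^{-2-o(1)}\log (2T)$ model evaluations (Theorem~\ref{thm:general}).
\end{itemize}

Section~\ref{sec:background} gives the background and related studies. Section~\ref{sec:method} derives the estimator, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:background}

We write $C$ and $c$ for positive universal constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. Products $\odot$, powers and quotients of vectors are taken coordinatewise. The notation $\widetilde O$ hides logarithmic factors, none of which involves $d$.

\subsection{Variational Inference}

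Let $z\in\R^d$ be the latent variable, $x$ the data, and $V(z)=-\log p(x|z)$. VI minimizes the free energy
\[
\cF(\lambda)=\E_{q_\lambda}[V(z)]+h(\lambda),\qquad h(\lambda)=\mathrm{KL}(q_\lambda\,\|\,p(z)).
\]
We assume that $h$ and its gradient are known in closed form, as they are for a Gaussian prior. Otherwise, the prior can be moved into $V$, and $h$ becomes the negative entropy. Until Section~\ref{sec:general}, the family is $q_\lambda=\mathcal N(m,\mathrm{diag}(\sigma^2))$ with $\lambda=(m,\sigma)$. We measure cost by the number of calls to the following oracle, which allows subsampling of the data.

\begin{assump}[Gradient oracle]
\label{asm:oracle}
The function $V$ is locally Lipschitz, and $\|\nabla V(z)\|$ grows at most exponentially in $\|z\|$. A call at $z$ uses fresh randomness and returns a vector $\mathsf g(z)$ such that $\E\,\mathsf g(z)=\nabla V(z)$ for almost every $z$.
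\end{assump}

The growth condition only serves to justify differentiation under the integral sign. It does not enter any bound.

\subsection{Reparameterized Gradient}

Fix a center $\lambda_0=(m_0,\sigma_0)$. We use the local coordinates $u=(a,b)\in\R^d\times\R^d$ given by
\[
\lambda(u)=(m_0+\sigma_0\odot a,\ \sigma_0\odot s),\qquad s=\mathbf 1+b,
\]
and we put $\cE(u)=\E_{q_{\lambda(u)}}[V]$. In these coordinates, the Fisher information at the center is $\mathrm{diag}(I,2I)$. A \emph{trust region} is a set
\[
\cB=\{(a,b):\|a\|\le R,\ \|b\|\le\beta\},\qquad R\ge0,\quad 0\le\beta\le 1/48 .
\]
The two halves of any other vector $v\in\R^{2d}$ are denoted by $v^a$ and $v^b$.

A \emph{sample} is a pair $(\xi,f)$, where $\xi\sim\mathcal N(0,I_d)$, $z=m_0+\sigma_0\odot\xi$ and $f=\sigma_0\odot\mathsf g(z)$. It costs one call. Under the parameter $\lambda(u)$, the same point $z$ is produced by the noise $\xi_u=(\xi-a)/s$. Define the importance weight and the reparameterized gradient by
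\[
w_u=\frac{q_{\lambda(u)}(z)}{q_{\lambda_0}(z)},\qquad g_u=(f,\ f\odot\xi_u).
\]
The reparameterization trick and a change of measure give
\begin{equation}
\label{eq:rg}
\nabla\cE(u)=\E[w_ug_u].
\end{equation}
Both $w_u$ and $g_u$ can be computed for every $u$ without calling the oracle again.

\subsection{Recycling in Monte Carlo Variational Inference}
\label{sec:recycling}

The estimator of \citet{Fujisawa21} starts from a batch of size $N_0$ with one-sample variance $\mathbb V_0$. At step $t$, it adds an average of $N_t$ coupled differences between the gradients at the current and the previous iterate. Each difference has variance $\mathbb V_t$. This is the recursion of SARAH and SPIDER \citep{Nguyen17,Fang18} without restarts. The vanishing variance in their Lemma~3 is conditional on the past. The error itself is a martingale, so its mean square is nondecreasing and is always at least $\mathbb V_0/N_0$.

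One can instead store $n$ samples and average $w_ug_u$ over them. This is accurate for each fixed $u$, but not for all $u$ at once. As an illustration, take $V(z)=|z_1|$, $\lambda_0=(0,\mathbf 1)$ and $d\gg n$. The samples are then nearly orthogonal and have length about $\sqrt d$. A short shift $a$ with $a_1=0$, pointing toward the samples with $z_1>0$, gives these samples almost all of the weight. The true gradient in the mean is still zero, whereas even the self-normalized estimate has a first coordinate close to one.

\subsection{Other Related Studies}

Table~\ref{tab:related} compares our result with the closest guarantees.

\begin{table}[t]
\centering
\small
\begin{tabular}{lccc}
\toprule
Estimator & Oracle calls & Adaptive & Uniform\\
\midrule
Fresh batch at every step & $TG^2/\eps^2$ & yes & no\\
Telescoping over iterates \citep{Fujisawa21} & $T+(\sum_t\sqrt{\mathbb V_t})^2/\eps^2$ & yes & no\\
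Reweighted batch, pointwise \citep{Carmon23} & $G^2/\eps^2$ & no & no\\
Reweighted batch, uniform \citep{Bubeck19} & $dG^2/\eps^2$ & yes & yes\\
\textbf{This work} & $G^2/\eps^2$ & yes & yes\\
\bottomrule
\end{tabular}
\caption{Cost, up to logarithms, of estimating the gradient in the mean to accuracy $\eps$ at $T$ means in a ball of radius about $1/\sqrt{\log(G/\eps)}$, for a $G$-Lipschitz $V$ and unit scales. ``Adaptive'' means that the parameters may depend on earlier estimates. Our estimator also covers the scale parameters.}
\label{tab:related}
\end{table}

\paragraph{Reusing samples:}
\citet{Sakaya17} and \citet{Zimmermann24} reuse model evaluations in VI through importance weights. \citet{Bubeck19} and \citet{Carmon23} analyze such weights for Gaussian smoothings of Lipschitz functions. \citet{Xu19} optimizes networks of pairwise differences for a fixed set of quantities, and \citet{Nobile25} fit control variates to past gradients. \citet{Kim25} prove nearly dimension-free convergence of mean-field VI with fresh samples, for strongly log-concave and log-smooth targets.

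\paragraph{Dimension reduction:}
The leading eigenspaces of the second moment of the gradient are known as active subspaces \citep{Constantine14}, and they have been used in Bayesian inference \citep{Zahm22}. MLMC \citep{Heinrich01,Giles15} with levels of increasing dimension has also been studied \citep{Kahale21}. Our union bound over levels is a form of chaining \citep{Dudley67}, and within each level we use a sub-Gaussian mean estimator \citep{Lugosi19,Hopkins20}. The new step is an unbiased level difference whose variance in every direction is nearly inversely proportional to the dimension of the level.

\paragraph{Adaptive data analysis:}
For an unknown distribution, $\widetilde O(\sqrt T/\eps^2)$ samples suffice for $T$ adaptive bounded queries \citep{Bassily16}, and order $\sqrt T$ samples are necessary \citep{Steinke15}. In VI, the sampling distribution is known and only the integrand is unknown. Theorem~\ref{thm:general} exploits this difference. It builds on the description-length argument of \citet{Dwork15} and \citet{Blum15}, and on the idea of learning from mistakes in \citet{Hardt10}. To our knowledge, its hierarchy of batches, each of which corrects the overfitting of the one below, is new.

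\section{Subspace Multilevel Gradient Estimation}
\label{sec:method}

We explain the idea in Section~\ref{sec:idea} and derive the estimator in Section~\ref{sec:derivation}.

\subsection{Key Idea}
\label{sec:idea}

Consider only the means, and suppose that $\|f\|\le G$. The matrix $\E[ff^\top]$ has trace at most $G^2$. Hence, in any direction orthogonal to its top $2^j$ eigenvectors, the gradient has second moment at most $G^22^{-j}$. Let $P_j$ be the projection onto these eigenvectors. We take
\[
P_j\nabla\cE(P_ju)
\]
as the level-$j$ approximation of $\nabla\cE(u)$. It depends on only $2^j$ coordinates of $u$, so a union bound over $u$ multiplies the required sample size by about $2^j$. This is affordable if the difference of two consecutive levels can be estimated with variance about $G^22^{-j}$ in every direction.

The difference has two parts. The first consists of the new coordinates of the gradient, and these have small variance by construction. The second is the change of the old coordinates when the parameter moves by $\Delta=(P_j-P_{j-1})u$. Subtracting two reweighted gradients does not make this part small, since $\Delta$ need not be short and the old coordinates are the noisy ones. We use instead the symmetry of the Hessian of $\cE$:
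\begin{equation}
\label{eq:sym}
\nabla^2\cE(u)\Delta=\nabla_u\ip{\Delta}{\nabla\cE(u)}=\nabla_u\E\big[w_u\ip{\Delta}{g_u}\big].
\end{equation}
On the right, the model gradient appears only in the direction $\Delta$, where it is small. The derivative $\nabla_u$ falls on known quantities, so no Hessian of $V$ is needed.

\subsection{Derivation}
\label{sec:derivation}

Fix a batch size $n$ and a failure probability $\delta\in(0,1/2)$. Throughout,
\[
L=\log(n/\delta),\qquad \kappa=R^2+R\sqrt L+\beta L .
\]
We assume that $n\ge C_0L$ for a sufficiently large universal constant $C_0$. Let $J$ be the largest integer with $2^J\le n/(C_0L)$.

\begin{assump}[Moment bound at the center]
\label{asm:moment}
A sample satisfies $\|f\|_{L^{8L}}\le G$.
\end{assump}

If $\|\mathsf g\|\le G_0$ almost surely, one can take $G=G_0\|\sigma_0\|_\infty$. With exact gradients of polynomial growth, as in ReLU networks with a Gaussian likelihood of fixed variance, the assumption holds for some finite $G$. The algorithm does not need to know $G$.

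We first learn the subspaces from a pilot batch of $n$ samples. Let $\bar\xi$ be $\xi$ with every coordinate clipped to $[-\sqrt{2L},\sqrt{2L}]$. Let $\widehat\Sigma$ be the empirical second-moment matrix of $(f,f\odot\bar\xi)\in\R^{2d}$ over the pilot batch. For $0\le j\le J$, we make the following nested choices.
\begin{itemize}
\item $I_j$ consists of the $2^j$ indices $i\le d$ with the largest values of $\widehat\Sigma_{ii}+\widehat\Sigma_{d+i,d+i}$.
\item $U_j\subset\R^d$ is spanned by the coordinate vectors indexed by $I_j$ and by both halves of the top $2^j$ eigenvectors of $\widehat\Sigma$.
\item $E_j=U_j\times U_j$, and $P_j$ is the orthogonal projection onto $E_j$.
\end{itemize}
If there are fewer than $2^j$ indices or eigenvectors, we take all of them. We also put $I_{-1}=\emptyset$, $E_{-1}=\{0\}$ and $P_{-1}=0$. Then $\dim E_j\le 6\cdot2^j$ and $P_j\cB\subset\cB$.

\begin{lem}[Pilot batch]
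\label{lem:pilot}
Suppose that Assumptions~\ref{asm:oracle} and~\ref{asm:moment} hold. With probability at least $1-\delta/2$ over the pilot batch, a fresh sample satisfies
\[
\|\ip{\Delta}{g_0}\|_{L^2}\le CG\sqrt L\,2^{-j/2}\|\Delta\|,\qquad
\|f_i\|_{L^2}+\|f_i\xi_i\|_{L^2}\le CG\sqrt L\,2^{-j/2}
\]
for all $-1\le j\le J$, all $\Delta\perp E_j$ and all $i\notin I_j$.
\end{lem}
\begin{proof}See Appendix~\ref{pf:pilot}.\end{proof}

Next, motivated by Eq.~\ref{eq:sym}, we define $H_u(\Delta)=\nabla_u[w_u\ip{\Delta}{g_u}]$, where the sample and $\Delta$ are held fixed. Explicitly,
\[
H_u(\Delta)=w_u\left[\ip{\Delta}{g_u}\Big(\frac{\xi_u}{s},\ \frac{\xi_u^2-\mathbf 1}{s}\Big)-\Big(\frac{\Delta^b\odot f}{s},\ \frac{\Delta^b\odot f\odot\xi_u}{s}\Big)\right].
\]

\begin{prop}[One-sample variance]
\label{prop:var}
Suppose that Assumptions~\ref{asm:oracle} and~\ref{asm:moment} hold and that the event in Lemma~\ref{lem:pilot} occurs. Let $K=CGL^{3/2}e^{C\kappa}$. For all $-1\le j\le J$, $u\in\cB$, $\Delta\perp E_j$ and $\|v\|\le1$,
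\[
\|w_u\ip{\Delta}{g_u}\|_{L^2}+\|\ip{v}{H_u(\Delta)}\|_{L^2}\le K\,2^{-j/2}\|\Delta\| .
\]
\end{prop}
\begin{proof}See Appendix~\ref{pf:var}.\end{proof}

To make the union bound finite, we round the parameter. Fix an orthonormal basis of $U_J$ whose initial segments span $U_0,\dots,U_J$, and expand both halves of $P_Ju$ in it. Round the coefficients toward zero, to multiples of $R/n$ in the first half and of $\beta/n$ in the second. Call the result $\bar u$, and put
\[
u_j=P_j\bar u\in\cB,\qquad \Delta_j=u_j-u_{j-1}\perp E_{j-1}.
\]
The vector $u_j$ determines $u_{j-1}$ and takes at most $(2n+1)^{6\cdot2^j}$ values. We attach to each sample an independent variable $\tau$, uniform on $[0,1]$, and define the level difference
\begin{equation}
\label{eq:level}
X_j=(P_j-P_{j-1})\,w_{u_j}g_{u_j}+P_{j-1}H_{u_{j-1}+\tau\Delta_j}(\Delta_j)\ \in E_j .
\end{equation}

\begin{lem}[Telescoping identity]
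\label{lem:tele}
Suppose that Assumptions~\ref{asm:oracle} and~\ref{asm:moment} hold. Then $\E H_u(\Delta)=\nabla^2\cE(u)\Delta$ for $u\in\cB$. Given the pilot batch,
\[
\E X_j=P_j\nabla\cE(u_j)-P_{j-1}\nabla\cE(u_{j-1}),\qquad\text{and hence}\qquad\sum_{j=0}^J\E X_j=P_J\nabla\cE(\bar u).
\]
\end{lem}
\begin{proof}See Appendix~\ref{pf:tele}.\end{proof}

We estimate each $\E X_j$ with the sub-Gaussian mean estimator of Fact~\ref{fact:mean} in Appendix~\ref{app:tools}. The result is Algorithm~\ref{alg:main}. Both of its phases run in time polynomial in $n$ and $d$.

\begin{algorithm}[t]
\caption{Subspace multilevel gradient estimator}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Center $\lambda_0$, radii $R$ and $\beta$, batch size $n$, failure probability $\delta$
\STATE \textbf{Preparation} ($2n$ oracle calls, in one round):
\STATE \quad Draw $n$ pilot samples and compute $E_0\subset\dots\subset E_J$.
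\STATE \quad Draw and store $n$ further triples $(\xi,f,\tau)$.
\STATE \textbf{Evaluation at $u\in\cB$} (no oracle calls):
\STATE \quad Compute $u_0,\dots,u_J$.
\STATE \quad For each $j$, evaluate $X_j$ in Eq.~\ref{eq:level} on the $n$ stored triples.
\STATE \quad Let $\widehat X_j$ be their sub-Gaussian mean estimate with failure probability $\exp(-15\cdot2^jL)$.
\STATE \quad \textbf{return} $\widehat g(u)=\sum_{j=0}^J\widehat X_j$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analyses}
\label{sec:theory}

We first state the uniform guarantee and its consequences for optimization. We then show that its rate is nearly optimal, and finally turn to general variational families.

\subsection{Uniform Accuracy}

\begin{thm}[One batch serves the whole trust region]
\label{thm:uniform}
Suppose that Assumptions~\ref{asm:oracle} and~\ref{asm:moment} hold, $\beta\le1/48$ and $n\ge C_0L$, where $L=\log(n/\delta)$. In every dimension $d$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
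\[
\sup_{u\in\cB}\big\|\widehat g(u)-\nabla\cE(u)\big\|\le\frac{CGL^3}{\sqrt n}\,\exp\Big(C\big(R^2+R\sqrt L+\beta L\big)\Big).
\]
\end{thm}
\begin{proof}See Appendix~\ref{pf:uniform}.\end{proof}

We call the region with $R=1/\sqrt L$ and $\beta=1/(48L)$ the \emph{standard} trust region. On it, the error is at most $CGL^3/\sqrt n$. For the same $\beta$ and any fixed $R$ and $\delta$, the error is $Gn^{-1/2+o(1)}$.

\subsection{Consequences for Optimization}

Since the guarantee is uniform, it does not matter how the parameters are chosen. We can therefore supply gradients to any optimizer by the following rule. If the requested parameter lies in the standard trust region of a stored center, we use the estimator of that center. Otherwise, we make the parameter a new center and prepare an estimator there. We measure the error of a gradient $(g^m,g^\sigma)$ at $\lambda=(m,\sigma)$ in the norm $\|(\sigma\odot g^m,\sigma\odot g^\sigma)\|$, which is within a factor $\sqrt2$ of the dual Fisher norm.

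\begin{cor}[Any optimizer]
\label{cor:any}
Suppose that Assumption~\ref{asm:oracle} holds, and that $\|\sigma\odot\mathsf g(z)\|\le G$ almost surely for all $z$ and all $(m,\sigma)$ in a parameter set $\Lambda$. Let $0<\eps\le G$ and $M\ge1$. With
\[
O\Big(\frac{G^2}{\eps^2}\log^6\frac{MG}{\eps\delta}\Big)
\]
oracle calls per center, the following holds with probability at least $1-\delta$ for any optimizer working in $\Lambda$. Every gradient returned before the $(M+1)$-th center is opened has error at most $\eps$, however many gradients are requested.
\end{cor}

Integrating the estimator gives a surrogate for the objective itself:
\[
\widehat\cF(u)=h(\lambda(u))-h(\lambda_0)+\int_0^1\ip{u}{\widehat g(tu)}\,dt .
\]

\begin{cor}[Non-convex minimization]
\label{cor:min}
(i) If the supremum in Theorem~\ref{thm:uniform} is at most $\eps$, then
\[
\big|\widehat\cF(u)-\big(\cF(\lambda(u))-\cF(\lambda_0)\big)\big|\le\eps\|u\|\qquad\text{for all }u\in\cB .
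\]
Thus a point that minimizes $\widehat\cF$ on $\cB$ to within $\eps'$ minimizes $\cF$ globally on that region to within $\eps'+2(R+\beta)\eps$.

(ii) In the setting of Corollary~\ref{cor:any}, let $\lambda_0\in\Lambda$ satisfy $\cF(\lambda_0)-\inf_\Lambda\cF\le\Gamma$. With probability at least $1-\delta$ and $\widetilde O\big((1+\Gamma/\eps)G^2/\eps^2\big)$ oracle calls, one finds $\lambda\in\Lambda$ such that $\cF(\lambda')\ge\cF(\lambda)-\eps$ for every $\lambda'\in\Lambda$ in the standard trust region of $\lambda$.
\end{cor}
\begin{proof}Both corollaries are proved in Appendix~\ref{pf:cor}.\end{proof}

Corollary~\ref{cor:min} counts oracle calls only. The surrogate is non-convex, and minimizing it may take exponential time.

\subsection{Lower Bound}

The next theorem applies to every way of choosing evaluation points. In particular, it covers quasi-Monte Carlo methods, control variates and coupled differences.

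\begin{thm}[Lower bound]
\label{thm:lower}
Let $0<\eps\le2^{-13}G$. Let $m_1,\dots,m_M\in\R^{d_0}$ have pairwise distances at least $4+\sqrt{8\log(2M)}$, and pad them with zeros to a dimension $d\ge d_0+2\log_2(G/\eps)+1$. Consider a randomized algorithm that makes at most $N$ adaptive evaluations of $V$ and $\nabla V$. Suppose that for every $G$-Lipschitz $V$, with probability greater than $1/2$, it estimates $\nabla_m\E_{\mathcal N(m,I)}[V]$ to within $\eps$ at all of $m_1,\dots,m_M$. Then
\[
N\ge\frac{c\,MG^2}{\eps^2\log^2(G/\eps)} .
\]
\end{thm}
\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

The case $M=1$ shows that Theorem~\ref{thm:uniform} is optimal up to logarithms on the standard trust region. For general $M$, it shows that well-separated regions cannot share their cost. For large $R$, we can take the $m_k$ to be $e^{cR^2}$ orthogonal vectors of length $R$. Hence any dimension-free bound must grow exponentially in $R^2$.

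\subsection{General Variational Families}
\label{sec:general}

Now let $z$ range over any measurable space, let $\pi$ be a known probability measure, and suppose that we can evaluate a bounded $V$. If $q_\lambda\le W\pi$, then $\E_{q_\lambda}[V]=W\theta(w)$, where $w=W^{-1}dq_\lambda/d\pi$ and
\[
\theta(w)=\int wV\,d\pi .
\]
A partial derivative of $\E_{q_\lambda}[V]$ has the same form when that derivative of the density ratio is bounded. Nothing is assumed about the parametrization, and $z$ may be discrete.

Accuracy for all $w$ with $|w|\le1$ would require approximating $V$ in $L^1(\pi)$, which no finite number of evaluations can guarantee in general. An optimizer, however, asks only finitely many queries. We show that choosing them adaptively costs little more than the Hoeffding bound $O(\eps^{-2}\log(T/\delta))$ for fixed queries.

\begin{thm}[Adaptive scalar queries]
\label{thm:general}
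Let $|V|\le1$ and $\eps,\delta\in(0,1/2)$. An optimizer chooses functions $w_1,\dots,w_T$ with $|w_t|\le1$. Each $w_t$ may depend on $V$, on private randomness and on the earlier answers. The procedure below evaluates $V$ at no more than
\[
\eps^{-2}\exp\big(C\sqrt{\log(1/\eps)}\big)\log(2T/\delta)
\]
independent points drawn from $\pi$. With probability at least $1-\delta$, its $t$-th answer is within $\eps$ of $\theta(w_t)$ for every $t\le T$.
\end{thm}
\begin{proof}See Appendix~\ref{pf:general}.\end{proof}

The procedure uses the parameters
\[
M=\Big\lceil\sqrt{\log_2(1/\eps)}\Big\rceil,\quad \eta=\frac{\eps}{2^{M+1}},\quad \rho=2\eta^{-2/M},\quad
n=\Big\lceil\frac4{\eta^2}\Big((\rho+1)\log(2T+1)+\log\frac M\delta\Big)\Big\rceil .
\]
Draw $M$ independent batches of $n$ points from $\pi$, with empirical measures $\hat\pi_1,\dots,\hat\pi_M$. Put $\nu_\ell=(\pi+\hat\pi_\ell)/2$ for $\ell\ge1$, and put $\hat\pi_0=0$ and $\nu_0=\pi$. Level $\ell$ keeps a correction function $c_\ell$, initially zero, and predicts
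\[
Q_\ell(w)=\int wV\,d\hat\pi_\ell+\int wc_\ell\,d\nu_\ell .
\]
On receiving $w_t$, we visit the levels $\ell=M-1,\dots,0$ in this order. At level $\ell$, as long as $|Q_{\ell+1}(w_t)-Q_\ell(w_t)|>2^{M-\ell}\eta$, we perform the update
\begin{equation}
\label{eq:update}
c_\ell\leftarrow c_\ell+\eta\,\mathrm{sign}\big(Q_{\ell+1}(w_t)-Q_\ell(w_t)\big)\,w_t .
\end{equation}
We then answer $Q_0(w_t)$. The procedure needs the integrals $\int w_sw_t\,d\pi$, which do not involve the model.

The optimizer learns about batch $\ell$ only through the updates of level $\ell-1$. The proof shows that this limited information can force only $1/\rho$ times as many updates at level $\ell$. At the top level, no correction is needed.

\section{Conclusion}
\label{sec:conclusion}

For diagonal Gaussian VI under a moment bound, one batch of model gradients determines the gradient of the free energy on a whole trust region. Up to logarithms, the batch is no larger than a single parameter requires in the worst case. The levels that achieve this are subspaces learned from stored gradients. For general families with bounded density ratios and a bounded log-likelihood, adaptive scalar queries cost only a subpolynomial factor in $1/\eps$ more than the Hoeffding bound.

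These results have limitations. First, Theorem~\ref{thm:uniform} does not cover dense covariance matrices, and its overhead is polylogarithmic only on small regions. Second, the separation in Theorem~\ref{thm:lower} exceeds the standard radius, so we have not determined the optimal cost of every individual trajectory. Third, Algorithm~\ref{alg:main} trades model calls for arithmetic, and we have not tested it numerically. It is therefore most relevant when the model is expensive to evaluate.

\appendix

\section{Additional Information on the Tools Used}
\label{app:tools}

We use three published results.

\begin{fact}[Sub-Gaussian mean estimation; \citealp{Hopkins20}]
\label{fact:mean}
Let $X$ be a random vector with covariance $\Sigma$, and let $\log(1/\delta')\le cn$. From $n$ independent copies of $X$, one can compute in polynomial time, without knowing $\Sigma$, a vector $\widehat X$ such that with probability at least $1-\delta'$,
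\[
\|\widehat X-\E X\|\le C\Big(\sqrt{\tr\Sigma/n}+\sqrt{\|\Sigma\|\log(1/\delta')/n}\Big).
\]
\end{fact}

If a randomized implementation is used, Algorithm~\ref{alg:main} draws its random bits once per level and stores them.

\begin{fact}[Matrix Bernstein inequality; {\citealp[Theorem 7.7.1]{Tropp15}}]
\label{fact:bern}
Let $Z_1,\dots,Z_n$ be independent symmetric random matrices with $\E Z_i=0$ and $Z_i\preceq I$. Suppose that $\sum_i\E Z_i^2\preceq B$. For $t\ge\sqrt{\|B\|}+1/3$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le\frac{4\tr B}{\|B\|}\exp\Big(-\frac{t^2/2}{\|B\|+t/3}\Big).
\]
\end{fact}

\begin{fact}[Hypercontractivity; {\citealp[Theorem 5.10]{Janson97}}]
\label{fact:hyper}
If $S$ is a polynomial of degree at most two in a Gaussian vector, then $\|S\|_{L^r}\le(r-1)\|S\|_{L^2}$ for $r\ge2$.
\end{fact}

\section{Proofs}
\label{app:proofs}

We repeatedly use the following consequence of Minkowski's inequality: for a fixed $v\in\R^d$ and $r\ge2$,
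\begin{equation}
\label{eq:mink}
\|v\odot\xi\|_{L^r}\le\|v\|\,\|\xi_1\|_{L^r}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:pilot}}
\label{pf:pilot}

Let $\bar f=f\,\mathbf 1\{\|f\|\le eG\}$ and $y=(\bar f,\bar f\odot\bar\xi)$. Then
\[
\|y\|^2\le A^2:=e^2G^2(1+2L).
\]
By Markov's inequality, $\Pr[\bar f\ne f]\le e^{-8L}=(\delta/n)^8$. Hence, with probability at least $1-\delta/4$, the matrix $\widehat\Sigma$ equals the empirical second-moment matrix of $y$.

We first compare $y$ with $g_0=(f,f\odot\xi)$. H\"older's inequality gives
\[
\|f-\bar f\|_{L^4}\le\|f\|_{L^8}\Pr[\bar f\ne f]^{1/8}\le G/n .
\]
Moreover, $\E(|\xi_1|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$, so $\E(\xi_1-\bar\xi_1)^2\le1/n$. For a unit vector $v$, write
\[
\ip{v}{g_0-y}=\ip{f-\bar f}{v^a+v^b\odot\xi}+\ip{\bar f}{v^b\odot(\xi-\bar\xi)} .
\]
By the two preceding bounds and Eq.~\ref{eq:mink}, its $L^2$ norm is at most $CG/\sqrt n$. With $\Sigma=\E[yy^\top]$, it follows that
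\begin{equation}
\label{eq:trunc}
\E[g_0g_0^\top]\preceq2\Sigma+CG^2n^{-1}I .
\end{equation}

We next compare $\Sigma$ with its empirical version. Put $k=2^J$, $\gamma=A^2/k$, $\tilde y=(\Sigma+\gamma I)^{-1/2}y$ and $D=\E[\tilde y\tilde y^\top]$. Then $\|\tilde y\|^2\le k$, $D\preceq I$ and $\tr D\le k$. Let $\tilde y_1,\dots,\tilde y_n$ be the copies of $\tilde y$ in the pilot batch. The matrices $Z_i=D-\tilde y_i\tilde y_i^\top$ satisfy $Z_i\preceq I$ and $\E Z_i^2\preceq kD$.

Take $B=nk(D+vv^\top)$ for any unit vector $v$. Then $nk\le\|B\|\le2nk$ and $\tr B/\|B\|\le k+1$. Since $n/k\ge C_0L$, Fact~\ref{fact:bern} applies with $t=n/2$. It shows that $\frac1n\sum_iZ_i\preceq\frac12I$, except with probability
\[
4(k+1)e^{-n/(18k)}\le\delta/4 .
\]
When both good events occur, this inequality reads $\Sigma\preceq2\widehat\Sigma+\gamma I$. Together with Eq.~\ref{eq:trunc}, we obtain
\[
\E[g_0g_0^\top]\preceq4\widehat\Sigma+CA^22^{-J}I,\qquad \tr\widehat\Sigma\le A^2 .
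\]

If $j\ge0$ and $\Delta\perp E_j$, then $\Delta$ is orthogonal to the top $2^j$ eigenvectors of $\widehat\Sigma$. Therefore $\Delta^\top\widehat\Sigma\Delta\le A^22^{-j}\|\Delta\|^2$. Similarly, $\widehat\Sigma_{ii}+\widehat\Sigma_{d+i,d+i}\le A^22^{-j}$ for $i\notin I_j$. For $j=-1$, both inequalities follow directly from the bound on the trace. Since $A\le CG\sqrt L$, the lemma follows.\qed

\subsection{Proof of Proposition~\ref{prop:var}}
\label{pf:var}

We begin with the moments of the weights. Write $\partial_v$ for the derivative with respect to $u$ in the direction $v$, and let $S=\partial_v\log w_u$.

\begin{lem}[Weights and scores]
\label{lem:weights}
Let $u\in\cB$, $\|v\|\le1$, $r\ge2$ and $r\beta\le1/6$. Then
\[
\|w_u\|_{L^r}\le e^{r(R^2+5\beta^2)},\qquad \|S\|_{L^r}\le Cr(1+R)^2 .
\]
\end{lem}

\begin{proof}
Put $y_i=s_i^2-1$, so that $|y_i|\le3|b_i|\le1/(2r)$. A Gaussian integral gives
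\[
\E w_u^r=\prod_{i=1}^d(1+y_i)^{-(r-1)/2}\big(1-(r-1)y_i\big)^{-1/2}\exp\Big(\frac{r(r-1)a_i^2}{2(1-(r-1)y_i)}\Big).
\]
We apply $-\log(1+t)\le-t+t^2$, valid for $|t|\le1/2$, to the first two factors. The linear terms cancel, and we get
\[
\log\E w_u^r\le r(r-1)\sum_i\big(a_i^2+y_i^2/2\big)\le r^2(R^2+5\beta^2).
\]

For the second claim, we have
\[
S=\sum_i\big[v_i^a\xi_{u,i}+v_i^b(\xi_{u,i}^2-1)\big]/s_i ,
\]
where the $\xi_{u,i}$ are independent with laws $\mathcal N(-a_i/s_i,1/s_i^2)$. Note that $\E\xi_{u,i}^2-1=(a_i^2-y_i)/s_i^2$. The Cauchy--Schwarz inequality gives $|\E S|\le C(R+R^2+\beta)$, and independence gives $\mathrm{Var}\,S\le C(1+R^2)$. The claim now follows from Fact~\ref{fact:hyper}.
\end{proof}

To prove the proposition, we may assume that $\|\Delta\|=1$. Put $Y_1=\ip{\Delta}{g_u}$ and $Y_2=\partial_v\ip{\Delta}{g_u}$. The two random variables in the proposition are $w_uY_1$ and $w_u(SY_1+Y_2)$.

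\emph{Step 1: moments of $Y_1$ and $Y_2$.}
We claim that, with $A'=C(1+R)G\sqrt L$,
\begin{equation}
\label{eq:Y}
\|Y\|_{L^2}\le A'2^{-j/2},\qquad\|Y\|_{L^4}\le A'\qquad\text{for }Y\in\{Y_1,Y_2\}.
\end{equation}
The variable $\ip{\Delta}{g_0}=\ip{f}{\Delta^a+\Delta^b\odot\xi}$ satisfies the first bound by Lemma~\ref{lem:pilot}. It satisfies the second by H\"older's inequality and Eq.~\ref{eq:mink} with $r=8$. Each of $Y_1-\ip{\Delta}{g_0}$ and $Y_2$ has the form
\begin{equation}
\label{eq:form}
\sum_i\Delta_i^bf_i(\alpha_i+\alpha_i'\xi_i).
\end{equation}
The coefficients $(\alpha,\alpha')$ are $(-a/s,\,-b/s)$ in the first case and $(-v^a/s+v^b\odot a/s^2,\,-v^b/s^2)$ in the second. In both cases, the Cauchy--Schwarz inequality gives
\[
\sum_i|\Delta_i^b|\,(|\alpha_i|+|\alpha'_i|)\le\|\alpha\|+\|\alpha'\|\le C(1+R).
\]
Since $\Delta\perp E_j$, we have $\Delta_i^b=0$ for $i\in I_j$. By the triangle inequality, the $L^r$ norm of the sum in Eq.~\ref{eq:form} is therefore at most
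\[
C(1+R)\max_{i\notin I_j}\big(\|f_i\|_{L^r}+\|f_i\xi_i\|_{L^r}\big).
\]
For $r=2$, the maximum is bounded by Lemma~\ref{lem:pilot}. For $r=4$, it is at most $CG$ by H\"older's inequality. This proves Eq.~\ref{eq:Y}.

\emph{Step 2: inserting the weights.}
With the convention $1/0=\infty$, let
\[
p=\max\big\{4,\ \min\{L,\ \sqrt L/R,\ 1/(12\beta)\}\big\},\qquad \frac1q=\frac12-\frac1p .
\]
Then $p\le4L$, $p\beta\le1/12$, $L/p\le1+12\kappa$ and $pR^2\le4\kappa$. Interpolating in Eq.~\ref{eq:Y} and using $2^j\le e^L$, we get
\[
\|Y\|_{L^q}\le\|Y\|_{L^2}^{1-4/p}\|Y\|_{L^4}^{4/p}\le A'2^{-j/2}e^{2L/p}.
\]
By H\"older's inequality and Lemma~\ref{lem:weights} with $r=2p$,
\begin{align*}
\|w_u(1+|S|)Y\|_{L^2}&\le\|w_u\|_{L^{2p}}\,\big(1+\|S\|_{L^{2p}}\big)\,\|Y\|_{L^q}\\
&\le Cp(1+R)^2A'\,2^{-j/2}\exp\big(2L/p+2pR^2+10p\beta^2\big)\le CGL^{3/2}e^{C\kappa}\,2^{-j/2}.
\end{align*}
Applying this to $Y_1$ and $Y_2$ proves the proposition.\qed

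\subsection{Proof of Lemma~\ref{lem:tele}}
\label{pf:tele}

The variables $w_ug_u$ and $H_u(\Delta)$ are integrable by H\"older's inequality, Assumption~\ref{asm:moment} and Lemma~\ref{lem:weights}. They are linear in $f$, so their expectations do not change if $\mathsf g(z)$ is replaced by $\nabla V(z)$.

Both $V$ and $\nabla V$ grow at most exponentially, so their integrals against a Gaussian density can be differentiated in the parameters of the density. Thus $\cE$ is smooth, and Eq.~\ref{eq:rg} can be differentiated under the expectation. Eq.~\ref{eq:sym} then gives $\E H_u(\Delta)=\nabla^2\cE(u)\Delta$. Averaging over $\tau$, we obtain
\[
\E X_j=(P_j-P_{j-1})\nabla\cE(u_j)+P_{j-1}\int_0^1\nabla^2\cE(u_{j-1}+t\Delta_j)\Delta_j\,dt .
\]
The integral equals $\nabla\cE(u_j)-\nabla\cE(u_{j-1})$, which gives the formula for $\E X_j$. The sum telescopes because $P_{-1}=0$ and $u_J=\bar u$.\qed

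\subsection{Proof of Theorem~\ref{thm:uniform}}
\label{pf:uniform}

We condition on a pilot batch for which Lemma~\ref{lem:pilot} holds, and put $K'=(2+R)K$.

\emph{Statistical error.}
Fix $j$ and a value of $u_j$. For a unit vector $v$,
\[
\ip{v}{X_j}=w_{u_j}\ip{(P_j-P_{j-1})v}{g_{u_j}}+\ip{P_{j-1}v}{H_{u_{j-1}+\tau\Delta_j}(\Delta_j)} .
\]
Both $(P_j-P_{j-1})v$ and $\Delta_j$ are orthogonal to $E_{j-1}$, and $\|\Delta_j\|\le R+\beta$. The point $u_{j-1}+\tau\Delta_j$ lies in the convex set $\cB$. Proposition~\ref{prop:var}, applied at level $j-1$ and conditionally on $\tau$, gives
\[
\E\ip{v}{X_j}^2\le2K'^2\,2^{-j}.
\]
Since $\dim E_j\le6\cdot2^j$, the covariance of $X_j$ has trace at most $12K'^2$.

We apply Fact~\ref{fact:mean} with $\log(1/\delta')=15\cdot2^jL$, which is at most $15n/C_0$. The factors $2^j$ and $2^{-j}$ cancel, and we obtain
\begin{equation}
\label{eq:stat}
\|\widehat X_j-\E X_j\|\le CK'\sqrt{L/n}
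\end{equation}
except with probability $e^{-15\cdot2^jL}$. The estimate $\widehat X_j$ depends on $u$ only through $u_j$, which takes at most $(2n+1)^{6\cdot2^j}\le e^{12\cdot2^jL}$ values. Hence Eq.~\ref{eq:stat} holds for all $j$ and all $u\in\cB$, except with probability
\[
\sum_{j\ge0}e^{-3\cdot2^jL}\le\delta/2 .
\]
Since $J+1\le2L$, Lemma~\ref{lem:tele} then gives
\[
\sup_{u\in\cB}\|\widehat g(u)-P_J\nabla\cE(\bar u)\|\le CK'L^{3/2}/\sqrt n .
\]

\emph{Truncation and rounding error.}
By Proposition~\ref{prop:var}, Eq.~\ref{eq:rg} and Lemma~\ref{lem:tele}, every $u'\in\cB$ and $\Delta\perp E_j$ satisfy
\begin{equation}
\label{eq:pop}
|\ip{\Delta}{\nabla\cE(u')}|\le K2^{-j/2}\|\Delta\|,\qquad\|\nabla^2\cE(u')\Delta\|\le K2^{-j/2}\|\Delta\| .
\end{equation}
Taking $j=J$, we obtain
\[
\|(I-P_J)\nabla\cE(u)\|+\|\nabla\cE(u)-\nabla\cE(P_Ju)\|\le K'2^{-J/2}\le CK'\sqrt{L/n}.
\]
The rounding satisfies $\|P_Ju-\bar u\|\le(R+\beta)\sqrt{3\cdot2^J}/n\le(R+\beta)/\sqrt n$. Taking $j=-1$ in Eq.~\ref{eq:pop}, we get
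\[
\|\nabla\cE(P_Ju)-\nabla\cE(\bar u)\|\le CK'/\sqrt n .
\]
The total error is thus at most $CK'L^{3/2}/\sqrt n\le CGL^3e^{C\kappa}/\sqrt n$.\qed

\subsection{Proofs of Corollaries~\ref{cor:any} and~\ref{cor:min}}
\label{pf:cor}

For Corollary~\ref{cor:any}, we run Algorithm~\ref{alg:main} at each center with failure probability $\delta/M$. A center is determined before its samples are drawn, so Theorem~\ref{thm:uniform} applies conditionally on the past. With $n$ of the stated order, the error on the standard trust region is at most $\eps/2$ in local coordinates. Passing to the norm at the requested parameter multiplies each coordinate by at most $1+\beta\le2$. A union bound over the first $M$ centers completes the proof.

Part (i) of Corollary~\ref{cor:min} follows from $\cE(u)-\cE(0)=\int_0^1\ip{u}{\nabla\cE(tu)}\,dt$.

For part (ii), take $M=\lceil3\Gamma/\eps\rceil+1$ and gradient accuracy $\eps/16$. Since $\|u\|\le2$ on the standard trust region, each of the first $M$ surrogates has error at most $\eps/8$, with total probability at least $1-\delta$. At the current center, choose a point that minimizes $\widehat\cF$ to within $\eps/8$ over the part of the region that lies in $\Lambda$.

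If its surrogate value is at most $-\eps/2$, make it the next center. Then $\cF$ decreases by at least $3\eps/8$, so this happens fewer than $M$ times. Otherwise, return the current center. In this case, $\widehat\cF\ge-5\eps/8$ on that part of the region, so $\cF$ can decrease there by at most $3\eps/4$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}

We use the method of \citet{Bakhvalov59}, which places random signs on functions with disjoint supports. Let $D$ be the largest integer with $D2^{D/2}\le G/(512\eps)$. Then $4\le D\le2\log_2(G/\eps)$ and $2^D\ge cG^2/(\eps D)^2$. It therefore suffices to show that $N>M2^D/4$.

Write the first $d_0+D+1$ coordinates of $z$ as $(z',y,t)\in\R^{d_0}\times\R^D\times\R$. Let $\Omega_k\subset\R^{d_0}$ be the Voronoi cell of $m_k$. For $k\le M$ and $\omega\in\{\pm1\}^D$, define
\[
\psi_k(z')=\min\big\{1,(\mathrm{dist}(z',\Omega_k^c)-1)_+\big\},\qquad
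\zeta_\omega(y)=\min\Big\{1,\Big(\min_i\omega_iy_i-\frac1{4D}\Big)_+\Big\},
\]
with $\psi_1\equiv1$ if $M=1$. For independent uniform signs $\chi_{k,\omega}$, let
\[
V(z)=\frac G2\sum_{k,\omega}\chi_{k,\omega}\,\psi_k(z')\,\zeta_\omega(y)\sin t .
\]
The summands have disjoint closed supports, and each product $\psi_k\zeta_\omega\sin t$ is $\sqrt3$-Lipschitz. Thus $V$ is $G$-Lipschitz, and an evaluation of $V$ and $\nabla V$ depends on at most one sign. We reveal that sign to the algorithm.

Under $\mathcal N(m_k,I)$, we have $\psi_k=1$ whenever $z'$ is on the side of $m_k$, and at distance at least $2$, from each of the $M-1$ bisecting hyperplanes. By the separation, each of these conditions fails with probability at most $1/(2M)$. Hence $\E\psi_k\ge1/2$. Also, $\Pr[\min_i|y_i|\ge1/(2D)]\ge1/2$, so $\E\zeta_\omega\ge2^{-D}/(8D)$, with the same value for all $\omega$. Finally, $\E\cos t=e^{-1/2}$.

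The $t$-component of the gradient at $m_k$ is therefore a linear form in the signs. In this form, all the $\chi_{k,\omega}$ have the same coefficient $\alpha_k\ge G2^{-D}/(54D)$.

Suppose that $N\le M2^D/4$. At termination, some $k$ has $r\ge\frac34\,2^D\ge12$ unrevealed signs. Conditionally on the transcript, the randomness of the algorithm and all other signs, these $r$ signs are independent and uniform. Success requires their sum to lie in a given interval of length
\[
2\eps/\alpha_k\le\tfrac{108}{512}\,2^{D/2}\le\sqrt r/4 .
\]
The possible values of the sum have spacing $2$, and each has probability at most $1/\sqrt r$. The probability of success is thus at most $1/8+1/\sqrt r<1/2$. This contradicts the hypothesis for some choice of the signs.\qed

\subsection{Proof of Theorem~\ref{thm:general}}
\label{pf:general}

Fix $V$ and the private randomness of the optimizer. We analyze an ideal procedure in which $Q_{M+1}=\theta$ and level $M$ is also updated by Eq.~\ref{eq:update}, with threshold $\eta$. Put
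\[
k_\ell=\lfloor\eta^{-2}\rho^{-\ell}\rfloor,\qquad\text{so that}\qquad k_M=0,\quad k_{\ell-1}\le\rho(k_\ell+1).
\]
We show that, with probability at least $1-\delta$, each level $\ell$ makes at most $k_\ell$ updates in total. On this event, all loops terminate and level $M$ is never updated, so the ideal and the real procedure agree.

\emph{Accuracy.}
When the loop at level $\ell$ ends, the triangle inequality gives
\begin{equation}
\label{eq:acc}
|Q_\ell(w_t)-\theta(w_t)|\le\sum_{i=\ell}^M2^{M-i}\eta=(2^{M-\ell+1}-1)\eta .
\end{equation}
For $\ell=0$, this is less than $\eps$.

\emph{Every update increases a potential.}
For a bounded function $\phi$, define
\[
\Phi_\ell(\phi)=\theta(\phi)-\int\phi V\,d\hat\pi_\ell-\frac12\int\phi^2\,d\nu_\ell .
\]
Consider an update at level $\ell$ with sign $\chi$. By its threshold and Eq.~\ref{eq:acc} at level $\ell+1$,
\[
\chi\big(\theta(w_t)-Q_\ell(w_t)\big)>2^{M-\ell}\eta-(2^{M-\ell}-1)\eta=\eta .
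\]
Therefore
\[
\Phi_\ell(c_\ell+\eta\chi w_t)-\Phi_\ell(c_\ell)=\eta\chi\big(\theta(w_t)-Q_\ell(w_t)\big)-\frac{\eta^2}2\int w_t^2\,d\nu_\ell>\frac{\eta^2}2 .
\]
After $k\ge1$ updates, we thus have $\Phi_\ell(c_\ell)>k\eta^2/2$. Since $\Phi_0\le\frac12\int V^2d\pi\le\frac12$, level $0$ makes at most $k_0$ updates.

\emph{The potential of a fixed function is small.}
Let $\ell\ge1$, fix $\phi$, and put $Y=-\phi(z)V(z)/2$ with $z\sim\pi$. For all real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. This follows from $\log(1+y)\ge y-y^2/2$ if $y\ge0$, and from $e^y\le1+y+y^2/2$ if $y<0$. Consequently,
\[
\E\exp\big(Y-\E Y-(Y^2+\E Y^2)/2\big)\le1 .
\]
Because $|V|\le1$, the sum of these exponents over batch $\ell$ is at least $n\Phi_\ell(\phi)/2$. Markov's inequality gives
\begin{equation}
\label{eq:pot}
\Pr[\Phi_\ell(\phi)\ge r]\le e^{-nr/2}\qquad(r>0).
\end{equation}

\emph{Few functions can occur.}
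The \emph{record} of a level is the list of the rounds and signs of its updates. The record of level $\ell-1$ before round $t$, together with the batches $1,\dots,\ell-1$, determines $w_1,\dots,w_t$. Indeed, once a query is known, the record gives the final value of $Q_{\ell-1}$ in that round. This value determines the updates at all lower levels, hence the answer, and hence the next query. The batches $\ell,\dots,M$ are not used in this reconstruction.

Condition on the batches $1,\dots,\ell-1$. Consider any candidate record of level $\ell-1$ with at most $k_{\ell-1}$ entries, and any candidate record of level $\ell$ with $k_\ell+1$ entries. They determine a candidate for the function $c_\ell$. We discard the pair if the reconstruction of the required queries does not terminate. The candidates do not depend on batch $\ell$, and their number is at most
\[
(2T+1)^{k_{\ell-1}+k_\ell+1}\le(2T+1)^{(\rho+1)(k_\ell+1)} .
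\]
By Eq.~\ref{eq:pot} and the choice of $n$, the probability that some candidate has $\Phi_\ell\ge(k_\ell+1)\eta^2/2$ is at most
\[
\exp\Big((k_\ell+1)\big[(\rho+1)\log(2T+1)-n\eta^2/4\big]\Big)\le\delta/M .
\]

Suppose that none of these $M$ events occurs, and consider the first time at which some level $\ell$ exceeds $k_\ell$ updates. Then $\ell\ge1$, and level $\ell-1$ has made at most $k_{\ell-1}$ updates. So $c_\ell$ is a candidate with $\Phi_\ell(c_\ell)>(k_\ell+1)\eta^2/2$, which is a contradiction.

\emph{Cost.}
Since $\log_2(1/\eta)\le M^2+M+1$, we have $\rho\le2^{2M+5}$. Hence $Mn\le\eps^{-2}2^{CM}\log(2T/\delta)$, which is the stated bound.\qed

\end{document}
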